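\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\real}{Re}

\title{A direct proof of the dissipative Hamiltonian\\
characterization of stable matrix pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gillis, Mehrmann and Sharma showed that a real matrix pair $(E,A)$ is regular, of index
at most one and asymptotically stable if and only if $A=(J-R)Q$ with $J$ skew-symmetric,
$R$ positive definite, $Q$ invertible and $Q^TE$ positive semidefinite. We give a short
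proof that needs neither a canonical form of the pencil nor a Lyapunov theorem. One
direction is a single eigenvector identity, which controls the index and the finite
eigenvalues at once. The other is an explicit integral formula for $Q$. We also give a
short proof of the resulting reformulation of the nearest stable matrix pair problem.
\end{abstract}

\noindent\textbf{Keywords.} dissipative Hamiltonian system, stable matrix pair,
distance to stability

\section{Introduction}

We consider differential-algebraic equations
\[
E\dot x=Ax+f
\]
with constant coefficients $E,A\in\R^{n,n}$, where $E$ may be singular. Their stability
is described by the following notions, which we take from~\cite{GMS}.

\begin{definition}\label{def:stable}
The pair $(E,A)$ is \emph{regular} if $\det(zE-A)$ is not the zero polynomial. The roots
of this polynomial, counted with multiplicity, are then its \emph{finite eigenvalues}.
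A regular pair has \emph{index at most one} if it has exactly $\rank(E)$ finite
eigenvalues, and it is \emph{asymptotically stable} if all its finite eigenvalues have
negative real part. We write $\mathbb S$ for the set of pairs with all three properties.
\end{definition}

The main theorem of Gillis, Mehrmann and Sharma~\cite[Theorem~4]{GMS} identifies
$\mathbb S$ with the set of dissipative Hamiltonian (DH) pairs whose dissipation matrix
is positive definite. It is the basis of their algorithm for finding a nearby pair in
$\mathbb S$, and of later extensions such as~\cite{AGS}.

To show that such a DH pair lies in $\mathbb S$, the proof in~\cite{GMS} treats
regularity, the finite eigenvalues and the index by three separate arguments, the last of
which rests on a quoted rank test. For the converse it takes $Q$ from the generalized
Lyapunov theorem of Masubuchi, Kamitane, Ohara and Suda~\cite{MKOS}, which contains the
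whole difficulty. The shortest earlier construction of $Q$ known to us has three steps.
One transforms the pair to the real Weierstra\ss\ form
$(\operatorname{diag}(I,0),\operatorname{diag}(A_0,I))$, obtains a matrix $X$ from
Lyapunov's theorem for $A_0$, and transforms $\operatorname{diag}(X,-I)$ back; see
\cite[Remark~3.5]{GH} for the version with semidefinite dissipation. This is brief, but
only once the canonical form and Lyapunov's theorem have been established. More general
DH pencils are analyzed in~\cite{FMPSW,MMW}.

The proof given here uses neither of these two theorems. It works with the matrix
$M=EA^{-1}$, for which the index condition and the eigenvalue condition merge into one,
and it writes down $Q$ in the given coordinates. Apart from elementary matrix algebra and
calculus, it needs only the following textbook fact: if all eigenvalues of $B$ have
negative real part, then $e^{tB}$ decays exponentially as $t\to\infty$. (Integrate
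$e^{tz}(zI-B)^{-1}$ around the spectrum along a contour in the open left half plane.)
The usual proof of Lyapunov's theorem starts from the same fact.

Several ingredients have precedents. Studying a pair through $A^{-1}E$ is a standard
device, see e.~g.~\cite{SCZS}, and we claim no novelty for Lemma~\ref{lem:range} below.
Our integral is modeled on the classical solution of the Lyapunov equation. Versions of
that solution for matrices whose exponential converges to a nonzero limit appear in the
theory of semistability~\cite{BB,CS}. Closely related is the work of Mehrmann and
Reis~\cite{MR}, who use the energy obtained by observing the generator of an
exponentially stable semigroup to factor that generator. Their energy operators have
trivial kernel, which here corresponds to invertible $E$. What we contribute is the
formula~\eqref{eq:P}, which covers singular $E$ and which we have not found in the
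literature, together with the short route to the theorem that it allows.

Section~\ref{sec:DH} contains the proof of the characterization. In
Section~\ref{sec:near} we deduce the reformulation of the nearest stable matrix pair
problem, \cite[Theorem~5]{GMS}, and correct a closure statement used in its original
derivation.

Throughout, $X\succeq0$ ($X\succ0$) means that $X$ is symmetric and positive
semidefinite (definite), and $X\prec0$ means $-X\succ0$. We write $x^H$ for the conjugate
transpose of $x$ and ${\|\cdot\|}_F$ for the Frobenius norm.

\section{Dissipative Hamiltonian matrix pairs}\label{sec:DH}

We first recall the class of pairs introduced in~\cite{GMS}.

\begin{definition}
A pair $(E,A)$ in $\R^{n,n}\times\R^{n,n}$ is a \emph{DH pair} if $A=(J-R)Q$ for some
$J,R,Q\in\R^{n,n}$ such that $J^T=-J$, $R\succeq0$, $Q$ is invertible and
$Q^TE\succeq0$. The factor $R$ is called the \emph{dissipation matrix}.
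\end{definition}

Whenever $A$ is invertible, we set
\[
M:=EA^{-1},\qquad M_0:=\text{the restriction of $M$ to }\range(M)=\range(E).
\]
The next two lemmas restate the two sides of the theorem in terms of $M$.

\begin{lemma}\label{lem:range}
We have $(E,A)\in\mathbb S$ if and only if $A$ is invertible and all eigenvalues of
$M_0$ have negative real part.
\end{lemma}

\begin{proof}
A pair in $\mathbb S$ is regular and does not have the eigenvalue $0$, so we may assume
that $A$ is invertible. The pair is then regular. Let $r=\rank(E)$. In a basis that
begins with a basis of $\range(M)$, the leading $r\times r$ block of $M$ represents $M_0$
and the last $n-r$ rows vanish. Hence
\[
\det(A-zE)=\det(A)\det(I_n-zM)=\det(A)\det(I_r-zM_0).
\]
The finite eigenvalues of $(E,A)$ are therefore the reciprocals of the nonzero
eigenvalues of $M_0$, with multiplicities. So there are $r$ of them, all in the open left
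half plane, exactly when all $r$ eigenvalues of $M_0$ lie in that half plane.
\end{proof}

\begin{lemma}\label{lem:P}
The pair $(E,A)$ is a DH pair with positive definite dissipation matrix if and only if
$A$ is invertible and there exists $P\in\R^{n,n}$ with
\begin{equation}\label{eq:cond}
P+P^T\prec0\quad\text{and}\quad P^TM=M^TP\succeq0.
\end{equation}
\end{lemma}

\begin{proof}
The matrices $J-R$ with $J^T=-J$ and $R\succ0$ are those with negative definite symmetric
part. Such a matrix $P$ is invertible, and its inverse is of the same kind, since
$P^{-1}+P^{-T}=P^{-T}(P+P^T)P^{-1}$. Thus factorizations $A=(J-R)Q$ with $R\succ0$ and
$Q$ invertible exist only for invertible $A$, and they are then given by
\[
J-R=P^{-1},\qquad Q=PA,\qquad P+P^T\prec0.
\]
As $Q^TE=A^T(P^TM)A$, we have $Q^TE\succeq0$ if and only if $P^TM\succeq0$.
\end{proof}

We can now prove the characterization.

\begin{theorem}[{\cite[Theorem~4]{GMS}}]\label{thm:main}
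For $E,A\in\R^{n,n}$ the following are equivalent.
\begin{enumerate}
\item[1)] $(E,A)$ is a DH pair with positive definite dissipation matrix.
\item[2)] $(E,A)$ is regular, of index at most one, and asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
$1)\Rightarrow2)$ Take $P$ from Lemma~\ref{lem:P}. Let $\mu$ be an eigenvalue of $M_0$,
so that $Mx=\mu x$ for some $x=My\neq0$ with $y\in\C^n$. Then
\begin{equation}\label{eq:identity}
x^HPx=y^HM^TPx=y^HP^TMx=\mu\,y^HP^TMy.
\end{equation}
The left hand side has negative real part, and $y^HP^TMy\geq0$. Hence $\real(\mu)<0$,
and Lemma~\ref{lem:range} gives 2).

$2)\Rightarrow1)$ By Lemma~\ref{lem:range}, $A$ is invertible and $e^{tM_0}$ decays
exponentially. Let $F(t)=e^{tM}$. Its derivative $\dot F=FM$ also decays exponentially,
because $F(t)$ acts as $e^{tM_0}$ on the columns of $M$. Hence $F(t)$ has a limit $\Pi$
as $t\to\infty$, with $\Pi M=0$, and we may define
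\begin{equation}\label{eq:P}
P:=\int_0^\infty F^T\dot F\,dt-\frac12\,\Pi^T\Pi.
\end{equation}
The product rule gives
\[
P+P^T=\Big[F^TF\Big]_0^\infty-\Pi^T\Pi=-I_n\prec0,
\]
while $FM=\dot F$ and $\Pi M=0$ give
\[
M^TP=\int_0^\infty\dot F^T\dot F\,dt\succeq0.
\]
So \eqref{eq:cond} holds, and Lemma~\ref{lem:P} gives 1).
\end{proof}

\begin{remark}
The index needs no argument of its own. For invertible $A$, an index larger than one
means that $M_0$ has the eigenvalue $0$, and \eqref{eq:identity} excludes this value
along with the rest of the closed right half plane.
\end{remark}

The criterion from~\cite{MKOS} on which the original proof depends is now a consequence.

\begin{corollary}
We have $(E,A)\in\mathbb S$ if and only if there is an invertible $V\in\R^{n,n}$ with
$V^TE\succeq0$ and $V^TA+A^TV\prec0$.
\end{corollary}

\begin{proof}
Either side forces $A$ to be invertible. With $V=PA$ the conditions on $V$
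become~\eqref{eq:cond}, so Lemma~\ref{lem:P} and Theorem~\ref{thm:main} apply.
\end{proof}

We end this section by evaluating \eqref{eq:P} for a pair with singular $E$.

\begin{example}
The pair of \cite[Example~1]{GMS} is
\[
E=\begin{bmatrix}1&0&0\\0&0&0\\0&0&0\end{bmatrix},\quad
A=\begin{bmatrix}-1&0&2\\0&1&0\\0&0&1\end{bmatrix},\quad\text{so that}\quad
M=\begin{bmatrix}-1&0&2\\0&0&0\\0&0&0\end{bmatrix}.
\]
Since $M^2=-M$, we have $F(t)=I_3+(1-e^{-t})M$ and $\Pi=I_3+M$. Then \eqref{eq:P} gives
$P=\frac12(M-M^T-I_3)$, and from $J-R=P^{-1}$ and $Q=PA$ we obtain
\[
J=\frac45\begin{bmatrix}0&0&-1\\0&0&0\\1&0&0\end{bmatrix},\quad
R=\frac25\begin{bmatrix}1&0&0\\0&5&0\\0&0&1\end{bmatrix},\quad
Q=\frac12\begin{bmatrix}1&0&0\\0&-1&0\\2&0&-5\end{bmatrix}.
\]
Indeed $(J-R)Q=A$ and $Q^TE=\operatorname{diag}(\frac12,0,0)$.
\end{example}

\section{Reformulation of the nearest stable matrix pair problem}\label{sec:near}

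In order to compute the distance from a given pair to $\mathbb S$, the authors
of~\cite{GMS} allow both $R$ and $Q$ to be singular and pass to the set
\[
\mathbb S_{DH}^{\succeq0}:=\big\{(\widetilde E,(J-R)Q)\;:\;
\widetilde E,J,R,Q\in\R^{n,n},\ J^T=-J,\ R\succeq0,\ Q^T\widetilde E\succeq0\big\}.
\]
One perturbation shows that this does not change the distance.

\begin{theorem}[{\cite[Theorem~5]{GMS}}]\label{thm:near}
For all $E,A\in\R^{n,n}$,
\[
\inf_{(\widetilde E,\widetilde A)\in\mathbb S}
\big\{{\|E-\widetilde E\|}_F^2+{\|A-\widetilde A\|}_F^2\big\}
=\inf_{(\widetilde E,\widetilde A)\in\mathbb S_{DH}^{\succeq0}}
\big\{{\|E-\widetilde E\|}_F^2+{\|A-\widetilde A\|}_F^2\big\}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $\mathbb S\subseteq\mathbb S_{DH}^{\succeq0}$. Since the
objective is continuous, it suffices to approximate each
$(\widetilde E,(J-R)Q)\in\mathbb S_{DH}^{\succeq0}$ by pairs in $\mathbb S$. Take a polar
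decomposition $\widetilde E=UH$ with $U$ orthogonal and $H\succeq0$. For all sufficiently
small $\epsilon>0$ the matrix $Q+\epsilon U=U(U^TQ+\epsilon I_n)$ is invertible, and
\[
(Q+\epsilon U)^T\widetilde E=Q^T\widetilde E+\epsilon H\succeq0,\qquad
R+\epsilon I_n\succ0.
\]
By Theorem~\ref{thm:main}, the pair
$\big(\widetilde E,(J-R-\epsilon I_n)(Q+\epsilon U)\big)$ lies in $\mathbb S$. Now let
$\epsilon\to0$.
\end{proof}

\begin{remark}
In the April 2017 version of~\cite{GMS}, Theorem~\ref{thm:near} is derived from the
statement, given without proof, that $\mathbb S_{DH}^{\succeq0}$ equals the closure of
$\mathbb S$. Only the inclusion proved above is needed, and equality fails for $n=3$.
To see this, define $N\in\R^{3,3}$ on the standard basis by $Ne_1=0$, $Ne_2=e_1$ and
$Ne_3=e_2$. Then $(I_3,N)$ is the limit of the pairs $(I_3,N-\epsilon I_3)\in\mathbb S$.
Suppose that $N=(J-R)Q$ with $J^T=-J$, $R\succeq0$ and $Q\succeq0$. The function
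$x(t)=e_3+te_2+\frac12t^2e_1$ solves $\dot x=Nx$, so
\[
\frac{d}{dt}\,x^TQx=-2x^TQRQx\leq0.
\]
The polynomial $Q^{1/2}x(t)$ is thus bounded for $t\geq0$, and hence constant. This gives
$Qe_2=0$ and then $e_1=Ne_2=0$, a contradiction. Such restrictions on the Jordan
structure of $(J-R)Q$ are known, cf.~\cite[Appendix~B]{FMPSW}.
\end{remark}

\section*{Conclusion}

When expressed through $EA^{-1}$, the DH characterization of stable matrix pairs reduces
to the identity~\eqref{eq:identity} and the formula~\eqref{eq:P}. The latter yields the
factors $J$, $R$ and $Q$ without separating the differential and the algebraic part of
the system. The generalized Lyapunov criterion and the reformulation of the nearest
stable matrix pair problem each follow in a few lines.

\begin{thebibliography}{99}

\bibitem{AGS}
V.~Aggarwal, N.~Gillis, and P.~Sharma,
\emph{Computing the nearest $\Omega$-admissible descriptor dissipative Hamiltonian
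system}, arXiv:2511.03265, 2025.

\bibitem{BB}
S.~P. Bhat and D.~S. Bernstein,
\emph{Lyapunov analysis of semistability},
in Proceedings of the American Control Conference, 1999.

\bibitem{CS}
X.~Cheng and J.~M.~A. Scherpen,
\emph{Novel Gramians for linear semistable systems},
Automatica, 115 (2020), 108911.

\bibitem{FMPSW}
T.~Faulwasser, B.~Maschke, F.~Philipp, M.~Schaller, and K.~Worthmann,
\emph{Optimal control of port-Hamiltonian descriptor systems with minimal energy supply},
arXiv:2106.06571, 2021.

\bibitem{GH}
H.~Gernandt and F.~E. Haller,
\emph{On the stability of port-Hamiltonian descriptor systems},
arXiv:2105.08934, 2021.

\bibitem{GMS}
N.~Gillis, V.~Mehrmann, and P.~Sharma,
\emph{Computing nearest stable matrix pairs},
arXiv:1704.03184. Theorem numbers refer to the version of April 2017.

\bibitem{MKOS}
I.~Masubuchi, Y.~Kamitane, A.~Ohara, and N.~Suda,
\emph{$H_\infty$ control for descriptor systems: a matrix inequalities approach},
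Automatica, 33 (1997), pp.~669--673.

\bibitem{MMW}
C.~Mehl, V.~Mehrmann, and M.~Wojtylak,
\emph{Linear algebra properties of dissipative Hamiltonian descriptor systems},
SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1489--1519.

\bibitem{MR}
V.~Mehrmann and T.~Reis,
\emph{Dissipative Hamiltonian representations of linear evolution equations},
arXiv:2611.05063, 2026.

\bibitem{SCZS}
S.~Sajja, M.~Corless, E.~Zeheb, and R.~Shorten,
\emph{Stability tests for a class of switched descriptor systems with non-homogenous
indices}, arXiv:1704.00960, 2017.

\end{thebibliography}

\end{document}
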